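# A faster algorithm for linear optimization with known bounds on the nonzero components of an optimal solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems $\min\{c^Tx : Ax=b,\ x\ge \mathbf 0\}$ with $n$ variables, at most $n$ equations, and arbitrary real coefficients. We assume that the problem is infeasible or has an optimal solution with $x_j\in\{0\}\cup[\beta_j,1]$ for known $\beta_j\in(0,1]$. Chubanov solved such problems in $O(n^4L)$ arithmetic operations, where $L=\sum_j\lceil\log(2/\beta_j)\rceil$. We reduce them to $O(L\log^{10}n)$ projections, each differing from the previous one in one scaling factor or one constraint. With the current bounds for rectangular matrix multiplication, this gives a Las Vegas algorithm with $O(n^{1.31}L)$ expected operations and a deterministic algorithm with $O(n^{1.5+\zeta}L)$ operations for any fixed $\zeta>0$. Both are strongly polynomial when $L$ is polynomial in $n$. For problems with a 0-1 optimal solution, the bound falls from $O(n^5)$ to $O(n^{2.31})$ in expectation.

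**Keywords:** Linear programming, strongly polynomial algorithm, projection, scaling, dynamic matrix inverse.

## 1 Introduction

We give a new algorithm for the linear optimization problems studied by Chubanov [8]. These are problems in standard form, with $n$ variables and $m\le n$ equations, that are infeasible or have an optimal solution whose $j$th component is zero or lies in a known interval $[\beta_j,1]$. Put

$$L=\sum_{j=1}^n\Big\lceil\log\frac2{\beta_j}\Big\rceil .$$

After column scaling, this class covers problems with optimal components in $\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$, for which $L=O(np(n))$. Examples are problems with 0-1 optimal solutions and discounted Markov decision problems. The following table compares the numbers of arithmetic operations. Here $\zeta>0$ is any constant.

| Algorithm | General $\beta$ | 0-1 optimal solution |
|---|---|---|
| Chubanov [8] | $O(n^4L)$ | $O(n^5)$ |
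| This paper, deterministic, without fast matrix multiplication | $O(mnL\log^{10}n)$ | $O(mn^2\log^{10}n)$ |
| This paper, deterministic | $O(n^{1.5+\zeta}L)$ | $O(n^{2.5+\zeta})$ |
| This paper, Las Vegas, in expectation | $O(n^{1.31}L)$ | $O(n^{2.31})$ |

The last two rows use the matrix multiplication bounds of the recent preprints [1, 21], which extend the bound $\omega\le 9/4$ of [17]. With the older bounds used in [5], the exponents $1.5+\zeta$ and $1.31$ become $1.529$ and $1.407$. On rational input, all computed numbers have size polynomial in $L$ and the input size, as in [8].

We know of no earlier bound below $O(n^5)$ for the whole class with 0-1 optimal solutions. A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026. Its improvement by Li, Tang, and Fang [16] takes $O(n^{50})$ operations in our notation, which is preferable only for very large $L$. The oracle algorithm of Jiang, Lee, Song, and Zhang [12] has a bound of $\tilde O(n^4)$, and it assumes that all vertices of the optimal set are integral.

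The interior-point methods of [2, 9, 13] run in about $n^\omega$ operations per bit of accuracy. However, the accuracy needed to identify an optimal solution depends on the coefficients, even when that solution is a 0-1 vector. The exact methods of Tardos [20], Vavasis and Ye [22], and Dadush, Natura, and Végh [10] depend on a condition number of $A$, which is unrestricted here. For Markov decision problems, Graur, Sidford, and Tu [11] improved the bound of Ye [23]. Their deterministic algorithm discards one variable per call to an approximate solver. With the solvers above, such a scheme costs about $n^{\omega+1}$ operations. We also discard variables, but we never restart, and one potential function pays for the entire run.

Several ingredients come from earlier work. Fixing a variable once its upper bound falls below $\beta_j$, and lowering the objective bound only at feasible points, follow [8]. The centers and objective cuts are in the spirit of Renegar [18], and updating only a few scaling factors goes back to Karmarkar [14]. Dyadic time windows (see [15]) and sketches that detect moving coordinates [4] are tools of robust interior-point methods. A method with almost linearly many cheap steps was developed for network flows by Chen et al. [7]. The data structure is due to Sankowski [19] and to van den Brand, Nanongkai, and Saranurak [5].

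Our contribution is an exact algorithm, for arbitrary coefficients, in which the total number of cuts and single-coordinate rescalings is nearly linear in $L$.

Section 2 states the problem and analyzes a single rescaling and a single cut. Section 3 contains the algorithm, the main result (Theorem 3.2), and two applications.

## 2 Formulation of the problem and preliminaries

We write $\mathbf 0$, $\mathbf 1$, and $\mathbf e_j$ for the zero, all-one, and unit vectors. Division of vectors is componentwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2. The notation $\tilde O$ hides powers of $\log n$. Time counts the four arithmetic operations, comparisons, assignments, and random bits.

### 2.1 Formulation of the problem

Consider

$$\min\{c^Tx: Ax=b,\ x\ge\mathbf 0\},\tag{2.1}$$

where $A\in\mathbb R^{m\times n}$, $1\le m\le n$, and $n\ge2$. The two conditions of [8] are:

**(I)** If (2.1) is feasible, it has an optimal solution with $x_j\in\{0\}\cup[\alpha_j,\alpha_j2^{p(n)}]$ for all $j$. The numbers $\alpha_j>0$ and the polynomial $p$ are given. We take $p(n)$ to be a positive integer.

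**(II)** If (2.1) is feasible, it has an optimal solution in $B=\prod_j(\{0\}\cup[\beta_j,1])$. The numbers $\beta_j\in(0,1]$ are given.

A feasible point in $B$ is called *admissible*. We solve the following task, which makes sense without either condition.

**(P)** Find a feasible $x$ with $c^Tx\le c^Tx^*$ for every admissible $x^*$, or report correctly that no admissible point exists.

Under (II), a solution of (P) is an optimal solution or a correct report of infeasibility.

### 2.2 Maintaining an inverse

Let $\omega(s_1,s_2,s_3)$ be the exponent, over $\mathbb Q$, of multiplying an $n^{s_1}\times n^{s_2}$ matrix by an $n^{s_2}\times n^{s_3}$ matrix. It is symmetric in its arguments, and $\omega=\omega(1,1,1)$. For $0\le\mu_1\le\mu_2\le1$, put

$$\kappa(\mu_1,\mu_2)=\max\{\mu_1+\mu_2,\ \omega(1,\mu_2,\mu_1)-\mu_1,\ \omega(1,1,\mu_2)-\mu_2\}.$$

Let $\kappa$ be the minimum of this function, and let $\kappa_0$ be its minimum subject to $\mu_1=0$. Splitting a square product into rectangular ones shows that $\kappa\ge\omega-1\ge1$.

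It is known that $\kappa<1.407$ and $\kappa_0<1.529$ [5]. Uznański [21, Theorem 1.1] (see also [1]) proves that

$$\omega(s_1,s_2,s_3)\le\frac{(s_1s_2+s_2s_3+s_3s_1)^2}{4s_1s_2s_3}\qquad\text{if } s_1\ge s_2\ge s_3\ge\frac{s_1s_2}{s_1+s_2}>0 .$$

The choices $(\mu_1,\mu_2)=(0,\frac12)$ and $(0.5034,\,0.8065)$ then give

$$\kappa_0\le1.5,\qquad\kappa<1.31.\tag{2.2}$$

The next lemma is the amortized form of the data structure of [5, 19]. We include a proof because we also need delayed column queries and bounds on the sizes of numbers.

**Lemma 2.1** *Fix $\mu_1,\mu_2$, and $\zeta>0$, and put $k=\lceil n^{\mu_1}\rceil$. Let a nonsingular matrix $M$ of order $n$ be given together with its inverse. Consider the following operations:*

- *change $O(1)$ entries of one row, keeping $M$ nonsingular;*
- *return an entry of $M^{-1}$ immediately;*
- *return a column of the current $M^{-1}$ after at most $k-1$ further operations.*

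*A sequence of $s$ operations, followed by the output of $M^{-1}$, takes time $O((s+n)n^{\kappa(\mu_1,\mu_2)+\zeta})$. If the matrices $M$ are rational, all computed numbers have size polynomial in the largest size of these matrices.*

**Proof.** Put $k'=\lceil n^{\mu_2}\rceil$, and split the operations into groups of $k$. Let $M_1$ be the matrix at the start of the current group. We store $M_1^{-1}=X_0-X_1X_2$, where the inner dimension of the product is $O(k')$. An entry of $M_1^{-1}$ thus costs $O(k')$.

Write $M=M_1+YZ^T$. Each update in the group contributes a unit column to $Y$ and a column with $O(1)$ nonzeros to $Z$. We store the inverse of $S=I+Z^TM_1^{-1}Y$, which exists because $\det M=\det M_1\det S$. An update borders $S$ by one row and one column, and so costs $O(kk')$. The Woodbury identity gives

$$M^{-1}\mathbf e_j=M_1^{-1}g,\qquad g=\mathbf e_j-YS^{-1}Z^TM_1^{-1}\mathbf e_j .$$

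The vector $g$ has $O(k)$ nonzeros and costs $O(kk')$. An entry query is answered within the same bound. For a column query we store $g$.

At the end of the group we compute the $O(k)$ rows and columns of $M_1^{-1}$ indexed by the supports of $Y$, $Z$, and the stored vectors $g$. From these we answer the column queries, append $M_1^{-1}YS^{-1}$ to $X_1$, and append $Z^TM_1^{-1}$ to $X_2$. This takes $O(1)$ products with dimensions $n$, $O(k')$, $O(k)$. After every $\lceil k'/k\rceil$ groups, and at the end, we subtract $X_1X_2$ from $X_0$ and empty $X_1$ and $X_2$. The three costs per operation correspond to the three terms of $\kappa(\mu_1,\mu_2)$.

Since $S^{-1}=I-Z^TM^{-1}Y$, every stored block is an expression of bounded length in the updates and in inverses of matrices $M$ that have occurred. Its size is therefore polynomial. Products are computed by recursive use of fixed bilinear algorithms over $\mathbb Q$. Their intermediate values are linear or bilinear forms with coefficients of polynomial size. ∎

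### 2.3 Scaling scheme

We use the parameters

$$h=\lceil\log n\rceil,\qquad H=h+1,\qquad\theta=10^{-4}H^{-4},\qquad\varepsilon=4H\theta,\qquad\gamma=6H\varepsilon^3 .$$

Then $\gamma=0.0384\,\theta^2$, and

$$\theta\le\varepsilon\le\tfrac14,\qquad 24\gamma\le\theta^2,\qquad2\sqrt\gamma+2H\varepsilon^2\le\theta .\tag{2.3}$$

Put $\delta=\beta/(8n)$. We work in the shifted variables $y=x+\delta$. For $\rho>0$ and a positive vector $r$, define

$$q(t,\rho)=t+\tfrac12(t/\rho-2)^2-\ln\rho-\tfrac12,\qquad Q_r(y)=\sum_jq(y_j,r_j).$$

The function $q(\cdot,\rho)$ is the quadratic Taylor polynomial of $t-\ln t$ at $\rho$. If $t=\rho(1+s)$ with $|s|\le\frac14$, then

$$|q(t,\rho)-(t-\ln t)|\le|s|^3,\qquad\frac{\partial q}{\partial t}(t,\rho)=1-\frac{1-s}{\rho}=1-\frac{1-s^2}{t}.\tag{2.4}$$

A *state* is a pair $(K,r)$, where $K$ is a nonempty polyhedron. Its *center* $z$ is the minimizer of $Q_r$ on $K$. Equivalently, $z$ is the projection of $(2r_j-r_j^2)_j$ onto $K$ in the norm $\|v\|_r=\|v/r\|$. The *value* of the state is $V=V(K,r)=Q_r(z)$, and its *deviation* is $d=z/r-\mathbf 1$. The state is *centered* if $\|d\|_\infty\le\varepsilon$. We set $V(\emptyset,r)=\infty$. Primes will indicate the quantities of a second state.

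Optimality of $z$ gives

$$\nabla Q_r(z)^T(y-z)\ge0\quad\text{and}\quad Q_r(y)\ge V+\tfrac12\|y-z\|_r^2\qquad\text{for all }y\in K.\tag{2.5}$$

The first consequence is a version of a standard bound for analytic centers (compare [22]).

**Lemma 2.2** *Let $(K,r)$ be centered, and let $x^*\in B$ satisfy $x^*+\delta\in K$. Then $\mathbf 1^Tr\le4n$ and $r\ge\delta/(4n)$. Moreover, $r_j\le2\delta_j$ implies $x_j^*=0$.*

**Proof.** Put $y^*=x^*+\delta$, so that $\delta\le y^*\le2\cdot\mathbf 1$. By (2.4) and (2.5),

$$\sum_jz_j+\sum_j(1-d_j)\frac{y_j^*}{r_j}\le\sum_jy_j^*+\sum_j(1-d_j^2)\le3n .$$

Since $z_j\ge\frac34r_j$ and $1-d_j\ge\frac34$, we get $\mathbf 1^Tr\le4n$ and $\delta\le y^*\le4nr$. If $r_j\le2\delta_j$, then $x_j^*<y_j^*\le\beta_j$, so $x_j^*=0$. ∎

To *rescale* an index $j$ means to replace $r_j$ by the integer power $r_j'$ of $1+\theta$ with $r_j'\le z_j<(1+\theta)r_j'$.

**Lemma 2.3** *Let $(K,r')$ arise from a centered state $(K,r)$ by rescaling $j$. Put $\tilde d=z/r'-\mathbf 1$, which agrees with $d$ except that $\tilde d_j\in[0,\theta)$. Then*

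$$\|d'-\tilde d\|\le2\varepsilon^2,\qquad|V'-V|\le3\varepsilon^3 .$$

**Proof.** By (2.4), we have $|Q_{r'}(z)-V|\le2\varepsilon^3$ and

$$\nabla Q_{r'}(z)-\nabla Q_r(z)=\frac{\tilde d_j^2-d_j^2}{z_j}\,\mathbf e_j .$$

Let $s=\|z'-z\|_{r'}=\|d'-\tilde d\|$. Since $r_j'\le z_j$, (2.5) gives $\nabla Q_{r'}(z)^T(z'-z)\ge-\varepsilon^2s$. Hence

$$Q_{r'}(z)\ge V'\ge Q_{r'}(z)-\varepsilon^2s+\tfrac12s^2 .$$

It follows that $s\le2\varepsilon^2$ and $0\le Q_{r'}(z)-V'\le\varepsilon^4/2$. ∎

The next lemma is a perturbed form of the Pythagorean inequality for Bregman projections [6]. The error is charged only to the rescaled indices, and it does not depend on how far their scaling factors have moved.

**Lemma 2.4** *Let $(K,r)$ and $(K',r')$ be centered, with $K'\subseteq K$. Suppose that $r_j'=r_j$ for all $j$ outside a set $U$. Then*

$$\tfrac12\sum_{j\notin U}(d_j'-d_j)^2\le V'-V+3\varepsilon^3|U| .$$

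**Proof.** Since $z'\in K$, (2.5) gives

$$V'-V\ge\sum_j\Big[q(z_j',r_j')-q(z_j,r_j)-\frac{\partial q}{\partial t}(z_j,r_j)(z_j'-z_j)\Big].$$

For $j\notin U$, the bracket equals $\frac12(d_j'-d_j)^2$. For $j\in U$, put $u=z_j'/z_j>0$ and $w=1-d_j^2$. By (2.4), the bracket is at least $w(u-1)-\ln u-2\varepsilon^3$. Finally,

$$w(u-1)-\ln u=\big(wu-1-\ln(wu)\big)+(1-w+\ln w)\ge d_j^2+\ln(1-d_j^2)\ge-\varepsilon^4 .\qquad∎$$

### 2.4 Projections and cuts

All our polyhedra have the form

$$K=\{y\in E:\ c^Ty\le\xi,\ a^Ty\in J\},\tag{2.6}$$

where $E$ is an affine space, $\xi\in\mathbb R\cup\{\infty\}$, and $J$ is a closed interval. Let $R=\operatorname{diag}(r)$, and let $P$ be the orthogonal projection onto the direction space of $R^{-1}E$. Put $\Pi=RPR$, and let $\bar z$ be the center of $(E,r)$.

By the optimality conditions, the center of a nonempty set (2.6) is also the center of an affine space. This space is obtained from $E$ by turning at most two of the bounds, independent on $E$, into equations. In particular,

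$$z=\bar z-\Pi g,\qquad V=Q_r(\bar z)+\tfrac12g^T\Pi g,\qquad g=\tau_1a+\tau_2c .\tag{2.7}$$

Suppose that we know the five numbers

$$a^T\bar z,\quad c^T\bar z,\quad a^T\Pi a,\quad a^T\Pi c,\quad c^T\Pi c .\tag{2.8}$$

We can then try the $O(1)$ choices of equations and keep the best candidate lying in $K$. In $O(1)$ time, this either shows that $K$ is empty or gives $\tau_1$, $\tau_2$, and $V-Q_r(\bar z)$. The algorithm compares values only for the same $r$, so it never evaluates a logarithm.

Put $E_0=E$ and $v_0=R^{-1}\Pi a$. If $\xi<\infty$ and $\Pi c\ne\mathbf 0$, put

$$E_1=E\cap\{y:c^Ty=\xi\},\qquad v_1=R^{-1}\Pi\Big(a-\frac{a^T\Pi c}{c^T\Pi c}\,c\Big).$$

Otherwise put $v_1=\mathbf 0$. When $E_i$ is defined, $v_i$ is the projection of $Ra$ onto the direction space of $R^{-1}E_i$. The squared norms $\|v_i\|^2$ follow from (2.8). To avoid square roots, we use rough estimates of the norms. A *gauge* of a vector $v\neq\mathbf 0$ is a number $\nu$ with $\|v\|/n\le\nu\le n\|v\|$. For example, $\|v\|_1$ is a gauge.

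**Lemma 2.5** *Let $(K,r)$ be centered, with $K$ of the form (2.6) and $\mathbf 1^Tr\le4n$. Put $F(\eta)=V(K\cap\{y:a^Ty\le\eta\},r)$, and suppose that $F$ takes a finite value greater than $V+2\gamma$. Then there is $\eta$ with*

$$V+\gamma\le F(\eta)\le V+2\gamma .\tag{2.9}$$

*Given (2.8) and gauges $\nu_i$ of the nonzero vectors $v_i$, such an $\eta$ can be found in $O(\log n)$ time.*

**Proof.** The function $F$ is convex, nonincreasing, and lower semicontinuous. It is therefore continuous on its domain. It equals $V$ for $\eta\ge a^Tz$. Hence there is a unique $\eta^\circ$ with $F(\eta^\circ)=V+2\gamma$, and $\eta^\circ<a^Tz$.

For $\eta^\circ<\eta<a^Tz$, the minimizer defining $F(\eta)$ satisfies $a^Ty=\eta$. It minimizes $Q_r$ on $E_i\cap\{y:a^Ty=\eta\}$ for $i=0$ or $i=1$. One of these cases occurs along a sequence $\eta\downarrow\eta^\circ$. For that $i$, the function $a^Ty$ is not constant on $E_i$, so $\sigma=\|v_i\|>0$. Along the sequence,

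$$F(\eta)=V(E_i,r)+\frac{(\eta-\eta_i)^2}{2\sigma^2},$$

where $\eta_i$ is the value of $a^Ty$ at the center of $(E_i,r)$. This formula therefore also gives the value and the right derivative of $F$ at $\eta^\circ$.

We have

$$V-\min_{\mathbb R^n}Q_r=\tfrac12\|d-\mathbf 1+r\|^2\le\tfrac12(6n)^2 .$$

Thus $|\eta^\circ-\eta_i|\le7n\sigma$, and the right derivative is at least $-7n/\sigma$. By convexity, every point of $[\eta^\circ,\eta^\circ+\gamma\sigma/(7n)]$ satisfies (2.9). This interval meets the grid

$$\Big\{\eta_i+k\frac{\gamma\nu_i}{7n^2}:\ k\in\mathbb Z,\ |k|\le\lceil56n^4/\gamma\rceil\Big\},\tag{2.10}$$

because the grid has spacing at most $\gamma\sigma/(7n)$ and extends at least $8n\sigma$ to each side of $\eta_i$.

For each $i$ with $v_i\ne\mathbf 0$, use bisection to find the least grid point with $F\le V+2\gamma$, if there is one. One of the resulting points satisfies (2.9). Each evaluation of $F-V$ takes $O(1)$ time. ∎

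## 3 The algorithm for linear optimization

### 3.1 Basic idea

We start with $K=\mathbb R^n$ and $r=\mathbf 1$, so that $z=\mathbf 1$, $d=\mathbf 0$, and $V=n$. The set $K$ only shrinks. A queue holds the equations still to be imposed. These are the original equations, followed by the equations $y_j=\delta_j$ justified by Lemma 2.2. An equation is imposed through a sequence of cuts, each of which raises $V$ by about $\gamma$. When the queue is empty, the center gives a feasible point and we cut with the objective function.

One cut moves $d$ by $O(\sqrt\gamma)$. Over $t$ iterations, the triangle inequality would bound the squared displacement only by $O(\gamma t^2)$. Lemma 2.4 gives $O(\gamma t)$ for the indices that are not rescaled. For this reason $O(\log n)$ rescalings per iteration keep the state centered.

We schedule the rescalings as follows. Let $d^{(t)}$ be the deviation after iteration $t$. For $0\le\ell<h$, a *window of level* $\ell$ is a set of iterations $W=(u,u+2^\ell]$, where $u\ge0$ is a multiple of $2^\ell$. Let $U_W$ be the set of indices rescaled during $W$, and put $\Delta_W=d^{(u+2^\ell)}-d^{(u)}$. At the end of $W$, the algorithm obtains an estimate $\hat\Delta_W$ with

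$$\|\hat\Delta_W-\Delta_W\|_\infty\le\theta/4 .\tag{3.1}$$

The *list* of $W$ consists of the indices $j\notin U_W$ with $|(\hat\Delta_W)_j|\ge3\theta/4$. Its $i$th member is *due* in the $i$th iteration after $W$. In addition, $j$ is due in every iteration $t\equiv j\pmod n$.

### 3.2 Algorithm

The set $K$ is stored in the form (2.6). If the queue is nonempty, $a^Ty=f$ denotes its first equation. Otherwise $a=c$ and $J=\mathbb R$.

**Algorithm 3.1**

**Input:** $A$, $b$, $c$, $\beta$.

**Output:** A solution of (P).

Set $E:=\mathbb R^n$, $\xi:=\infty$, $J:=\mathbb R$, and $r:=\mathbf 1$. Put the $m$ equations $Ay=b+A\delta$ in the queue.

**for** $t=1,2,\ldots$

1. If $\mathbf 1^Tr>4n$ or $r\not\ge\delta/(4n)$, stop. For each $j$ with $r_j\le2\delta_j$, append $y_j=\delta_j$ to the queue unless this was done earlier.
2. If the queue is nonempty, put $K^\circ=K\cap\{y:a^Ty=f\}$, perform the first applicable case below, and go to step 4.
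   - (a) If $K^\circ=\emptyset$, stop.
   - (b) If $V(K^\circ,r)\le V+2\gamma$, set $E:=E\cap\{y:a^Ty=f\}$ and $J:=\mathbb R$, and remove the equation from the queue.
   - (c) Otherwise, negate $a$, $f$, and $J$ if necessary so that $a^Tz>f$. Find $\eta$ with (2.9), and set $J:=J\cap(-\infty,\eta]$.
3. If the queue is empty, perform the first applicable case below.
   - (a) If $c^Ty$ is constant on $E$, record $z-\delta$ and stop.
   - (b) Otherwise, find $\eta$ with (2.9) for $a=c$. Set $\xi:=\eta$, and record $z-\delta$ for the new center $z$.
4. Rescale each index that is due, one at a time, using the current center each time.
5. Form the lists of the windows ending at $t$.

**end**

On stopping, return the last recorded point. If there is none, report that no admissible point exists.

**Remark.** If $\eta<a^Tz$ and $F(\eta)$ is finite, the minimizer defining $F(\eta)$ lies on $a^Ty=\eta$. In step 2(c) we have $a^Tz\ne f$, since otherwise (b) would apply, and so $F(f)=V(K^\circ,r)>V+2\gamma$. Thus the hypothesis on $F$ in Lemma 2.5 holds, and $\eta>f$. In particular, $f$ always belongs to $J$, and step 2(b) replaces $K$ by $K^\circ$. In step 3(b), $F$ is finite and unbounded, so the hypothesis on $F$ holds again. There $\eta$ is below the previous $\xi$, and the new center satisfies $c^Tz=\eta$. Hence the sets $K$ are nested.

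**Lemma 3.1** *Suppose that the estimates satisfy (3.1). Then:*

*(a) All states are centered, and $\|d^{(t)}\|_\infty\le3H\theta$.*

*(b) The list of a window $W$ has at most $|W|$ members, and at most $H$ indices are due in an iteration.*

*(c) The rescalings of one iteration change $V$ by at most $\gamma/2$ in total.*

*(d) $\|\Delta_W\|^2\le|W|$. This needs (3.1) only for windows ending before the end of $W$.*

**Proof.** We use induction on $t$, starting from $d^{(0)}=\mathbf 0$. Assume that the statements hold through iteration $t-1$, and that iteration $t$ does not stop. By the bound on the lists, each of the $h$ levels makes at most one index due in iteration $t$. The cyclic rule adds one more. So there are at most $H$ rescalings.

*The states within iteration $t$.* The cut in step 2 or 3 raises $V$ by at most $2\gamma$. By (2.5), it moves $d$ by at most $2\sqrt\gamma$. By Lemma 2.3, a rescaling of a centered state resets one component to $[0,\theta)$ and then moves $d$ by at most $2\varepsilon^2$. By (2.3), these moves add up to at most $\theta$. Successively, therefore, every state in the iteration has $\|d\|_\infty\le3H\theta+\theta\le\varepsilon$. We also obtain

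$$|d_j^{(t)}|\le2\theta\ \text{ if $j$ is rescaled in iteration $t$},\qquad|d_j^{(t)}-d_j^{(t-1)}|\le\theta\ \text{ otherwise}.\tag{3.2}$$

Lemma 2.3 gives (c), because $3H\varepsilon^3=\gamma/2$.

*The windows ending at $t$.* During such a window $W$, the value rises by at most $\frac52\gamma|W|$, and $|U_W|\le H|W|$. Lemma 2.4 gives

$$\sum_{j\notin U_W}(\Delta_W)_j^2\le6\gamma|W|\le\tfrac14\theta^2|W| .$$

The indices in $U_W$ contribute at most $4\varepsilon^2H|W|$ to $\|\Delta_W\|^2$, and (d) follows. By (3.1), each listed index has $|(\Delta_W)_j|\ge\theta/2$. This proves (b).

*The bound on $d^{(t)}$.* Fix $j$. Let $s\le t$ be the last iteration in which $j$ was rescaled, with $s=0$ if there was none. Then $t-s<n$ and $|d_j^{(s)}|\le2\theta$. We may assume that $s<t$.

Call a window $W=(u,u+w]$ *quiet* if $u\ge s$ and $u+2w\le t$. For a quiet window, $j\notin U_W$. Also, $j$ is not on its list, since otherwise $j$ would have been rescaled in $(u+w,u+2w]\subseteq(s,t]$. Hence $|(\Delta_W)_j|\le\theta$.

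Every window of length one in $(s,t-1]$ is quiet. So the maximal quiet windows partition $(s,t-1]$. Consider a maximal one, $(u,u+w]$. Since $2w<n$, it lies in a window of length $2w$. That window starts at $u$ or $u-w$ and is not quiet. Therefore

$$s\le u<s+w\qquad\text{or}\qquad t-4w<u\le t-2w .$$

As $u$ is a multiple of $w$, each level has at most three maximal quiet windows. Using (3.2) for the last iteration, we obtain

$$|d_j^{(t)}|\le2\theta+3h\theta+\theta=3H\theta .\qquad∎$$

**Theorem 3.1** *With estimates satisfying (3.1), Algorithm 3.1 solves (P) in $O(L\log^9n)$ iterations. It performs $O(L\log^{10}n)$ cuts and rescalings in total.*

**Proof.** When a point is recorded, the queue is empty. Thus $A(z-\delta)=b$, and each $j$ satisfies $z_j=\delta_j$ or $r_j>2\delta_j$. In the second case, $z_j\ge\frac34r_j>\delta_j$. So every recorded point is feasible. The recorded objective values do not increase, because after the first record, $\xi$ equals $c^Tz$ for the center last recorded in step 3(b).

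Let $x^*$ be admissible, and put $y^*=x^*+\delta$. As long as $y^*\in K$, Lemma 2.2 shows that step 1 does not stop and that $y^*$ satisfies every queued equation. Step 2 then neither stops nor removes $y^*$.

If step 3(b) removes $y^*$, the point recorded there is better than $x^*$. If $y^*$ is never removed, the algorithm can stop only in step 3(a). The point recorded there has the same objective value as $x^*$. Hence the output is correct whenever the algorithm stops.

Suppose that iteration $T+1$ passes the test in step 1. The state after iteration $T$ is centered, so $\mathbf 1^Tz\le5n$ and $z_j\ge3\delta_j/(16n)$. By (2.4), its value satisfies

$$V\le6n+\sum_j\ln\frac{43n^2}{\beta_j}=O(L\log n),$$

where we used $L\ge n$. Step 2(b) occurs at most $m+n\le2n$ times. By Lemma 3.1(c), each such iteration lowers $V$ by at most $\gamma/2$, and every other completed iteration raises $V$ by at least $\gamma/2$. Therefore $V\ge n+(T-4n)\gamma/2$. Since $1/\gamma=O(\log^8n)$, we get $T=O(L\log^9n)$. The last claim follows from Lemma 3.1(b). ∎

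### 3.3 Implementation and the main result

Following the approach of [3], we place all required quantities in the inverse of one matrix. Let the rows of $C$ be the rows of $A$, the $n$ unit rows, and $c^T$. Put $\bar f=(b+A\delta,\ \delta,\ 0)$.

A 0-1 diagonal matrix $D$ marks independent rows of $Cy=\bar f$ that define $E$. In step 2(b), we mark the completed equation if and only if $a^T\Pi a>0$. Otherwise the equation already holds on $E$.

Let $G$ be a matrix with $n$ columns, to be chosen below. Let $M$ be the matrix of the following square system in the unknowns $y_0,y,\lambda,u,w,g$:

$$\begin{aligned}
y_0&=\rho_0, & R^{-2}y+C^T\lambda-(2R^{-1}\mathbf 1-\mathbf 1)y_0&=\mathbf 0,\\
u-Cy&=\mathbf 0, & D(u-\bar fy_0)+(I-D)\lambda&=\rho,\\
w-R^{-1}y&=\mathbf 0, & g-Gw&=\mathbf 0 .
\end{aligned}\tag{3.3}$$

The matrix $M$ is nonsingular. Indeed, a zero right-hand side gives $y_0=0$, $\lambda=D\lambda$, and $DCy=\mathbf 0$. Then $y^TR^{-2}y=0$, so $y=\mathbf 0$. Independence of the marked rows gives $\lambda=\mathbf 0$.

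For $(\rho_0,\rho)=(1,\mathbf 0)$, the solution has $y=\bar z$. For $(\rho_0,\rho)=(0,\mathbf e_i)$ with row $i$ unmarked, it has $y=-\Pi C^T\mathbf e_i$. The rows corresponding to $a$ and $c$ are unmarked. Thus, up to sign, at most three columns of $M^{-1}$ contain $\bar z$, $\Pi a$, $\Pi c$, and their products with $C$, $R^{-1}$, and $GR^{-1}$.

By (2.7), $O(1)$ entry queries give the numbers (2.8) and any one component of $z$, $GR^{-1}z$, or $Gv_i$. Three column queries give these vectors in full.

Marking an equation changes $O(1)$ entries in one row of $M$. A rescaling changes $O(1)$ entries in each of two rows. The intermediate matrix is nonsingular too, because the equations for $w$ and $g$ only define those unknowns. Initially $D=0$ and the system is block triangular after reordering, so $O(1)$ matrix products give $M^{-1}$.

**Lemma 3.2** *For every fixed $\zeta>0$, Algorithm 3.1 has:*

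*(a) a deterministic implementation with time $O(mnL\log^{10}n)$ that does not use fast matrix multiplication;*

*(b) a deterministic implementation with time $O(n^{\kappa_0+\zeta}L)$;*

*(c) a randomized implementation that is always correct and has expected time $O(n^{\kappa+\zeta}L)$.*

**Proof.** Step 1 costs $O(n)$. A new scaling factor is found from the old one by $O(H)$ multiplications or divisions by $1+\theta$. In (a) and (b), we compute all vectors explicitly and take $\hat\Delta_W=\Delta_W$ and $\nu_i=\|v_i\|_1$.

(a) Let $A'$ consist of the marked rows of $A$, restricted to the columns whose unit rows are unmarked. Let $R'$ be the corresponding part of $R$. The matrix $A'$ has full row rank, and we maintain $(A'R'^2A'^T)^{-1}$. Rescaling an index or marking a unit row is a change of rank at most one. Marking a row of $A$ is a bordering. Each update, and each computation of $\bar z$, $\Pi a$, and $\Pi c$, takes $O(mn)$ time. Now apply Theorem 3.1.

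(b) Take $G$ empty, and use Lemma 2.1 with $\mu_1=0$. Column queries are then answered immediately. There are $\tilde O(L)$ operations on a matrix of order $O(n)$. Logarithmic factors are absorbed by applying the lemma with a smaller $\zeta$.

(c) Put $N=2^h$, and split the run into *epochs* of $N$ iterations. Each window lies in one epoch. At the start of an epoch, choose a new matrix $G$ of independent uniform signs. It contains

- a block $G_W$ with $k_W=32(2h+4)\theta^{-2}|W|$ rows for each window $W$ of the epoch;
- a block $G_t$ with $h+3$ rows for each iteration $t$ of the epoch.

The order of $M$ is $\tilde O(n)$. Lemma 2.1 provides the explicit inverse at the end of an epoch, and one matrix product adjusts it to the new $G$. We use

$$\hat\Delta_W=\frac1{k_W}G_W^T(G_W\Delta_W),\qquad\nu_i=\|G_tv_i\|_\infty .$$

The vector $G_W\Delta_W$ is the difference of the values of $G_WR^{-1}z$ at the two ends of $W$. It takes $O(k_W)$ entry queries. Multiplication by $G_W^T$ then takes $O(nk_W)$ time.

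*Probability of an error.* No decision before the end of $W$ uses $G_W$. So $\Delta_W$ is independent of $G_W$. If all earlier estimates and gauges are valid, then $\|\Delta_W\|^2\le|W|$ by Lemma 3.1(d). For fixed $j$,

$$(\hat\Delta_W-\Delta_W)_j=\frac1{k_W}\sum_{l=1}^{k_W}\sum_{i\ne j}(G_W)_{lj}(G_W)_{li}(\Delta_W)_i .$$

The products of signs in this sum are independent and uniform. By Hoeffding's inequality, its absolute value exceeds $\theta/4$ with probability at most

$$2\exp\Big(-\frac{k_W\theta^2}{32|W|}\Big)\le\frac1{8N^2}.$$

An epoch has at most $2N^2$ pairs $(W,j)$.

The vectors $v_i$ of iteration $t$ are independent of $G_t$, and always $\nu_i\le\|v_i\|_1$. Fix a row of $G_t$, and condition on all its signs except the one at a largest component of $v_i$. At least one choice of that sign makes the inner product at least $\|v_i\|_\infty$ in absolute value. So $\nu_i$ fails to be a gauge with probability at most $2^{-h-3}=1/(8N)$. An epoch uses at most $2N$ gauges.

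A union bound over the first error shows that an epoch has no error with probability at least $1/2$.

*Detecting errors.* Gauges are checked immediately against $\|v_i\|^2$. We abandon the epoch at once if a gauge is invalid, a list is too long, the search of Lemma 2.5 fails, or an index about to be rescaled has $|d_j|>\varepsilon$. None of these events occurs in an epoch without errors. These tests keep $r$ positive and bound the work in every attempt.

In each iteration we also issue $O(1)$ delayed column queries. Their answers give $d^{(t)}$ and any recorded point exactly. When the epoch ends or the algorithm stops, we collect the answers and check (3.1) for all completed windows of the epoch. If a check fails or the epoch was abandoned, we restore the data saved at its start and repeat it with a new $G$. Thus the accepted run is a valid run of Algorithm 3.1. Each epoch needs at most two attempts in expectation.

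*Time.* An attempt uses $\tilde O(n)$ operations of Lemma 2.1, $O(1)$ square matrix products, and $\tilde O(n^2)$ other operations. Since $\kappa+1\ge\omega$, it takes $O(n^{1+\kappa+\zeta/2})$ time. By Theorem 3.1, there are $\tilde O(L/n)$ epochs. ∎

**Lemma 3.3** *If $A,b,c,\beta$ are rational, then all numbers in these implementations have size polynomial in $L$ and the input size.*

**Proof.** Each $r_j$ is a power of $1+\theta$. It is tested in step 1 and changes by a factor between $1/2$ and $2$ in an iteration. Hence $\delta_j/(8n)\le r_j\le8n$, even in a rejected epoch. So $r$, $M$, and $M^{-1}$ have polynomial size, as does the inverse used in Lemma 3.2(a). Lemma 2.1 covers the numbers inside the data structure. The numbers (2.8) and the gauges are formed directly from entries of $M^{-1}$.

It remains to consider the cut levels, which are points of the grids (2.10). In step 3(b), we have $a=c$ and $v_1=\mathbf 0$, so only the grid with $i=0$ is used. The new $\xi$ is therefore formed from entries of $M^{-1}$ and a small integer, without using earlier levels. A new endpoint of $J$ is formed from such data and the current $\xi$. Thus the sizes do not accumulate over the iterations. By (2.7), the centers and deviations have polynomial size, and then so do the estimates. ∎

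We can now state the main result.

**Theorem 3.2** *Fix $\zeta>0$. For arbitrary real $A,b,c$ with $m\le n$, the task (P) can be solved*

- *by a Las Vegas algorithm in expected time $O(n^{\kappa+\zeta}L)$;*
- *deterministically in time $O(n^{\kappa_0+\zeta}L)$;*
- *deterministically in time $O(mnL\log^{10}n)$ without fast matrix multiplication.*

*Under (II), each algorithm returns an optimal solution or correctly reports infeasibility. The same holds under (I) with $L=n(p(n)+1)$, and the algorithms are then strongly polynomial on rational input.*

*With the bounds (2.2), problems with (I) are solved in expected time $O(n^{2.31}p(n))$, and deterministically in time $O(n^{2.5+\zeta}p(n))$.*

**Proof.** The claims for (P) and (II) follow from Theorem 3.1 and Lemma 3.2. Under (I), substitute $x_j=\alpha_j2^{p(n)}x_j'$. The new problem satisfies (II) with $\beta_j=2^{-p(n)}$. Lemma 3.3 bounds the sizes of the numbers. For the exponent $2.31$, choose $\zeta\le1.31-\kappa$. ∎

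Since (P) requires no assumption on the optimal solutions, we also improve Corollary 3.1 of [8].

**Corollary 3.1** *Consider $\min\{c^Tx:Ax=b,\ \mathbf 0\le x\le v,\ x\in\mathbb Z^n\}$, where $m\le n$ and $v$ is a positive integer vector. In expected time $O(n^{\kappa+\zeta}\sum_j\lceil\log 2v_j\rceil)$, we can either report correctly that this problem is infeasible, or find a feasible point of its LP relaxation whose value is at most that of every feasible integer point. The same can be done deterministically with $\kappa_0$ in place of $\kappa$.*

**Proof.** Write the relaxation in standard form, using the $2n$ variables $x_j/v_j$ and $1-x_j/v_j$. For each $j$, give both variables the bound $1/v_j$. Every feasible integer point becomes admissible. Apply Theorem 3.2 to (P). ∎

**Corollary 3.2** *The linear program of a Markov decision problem with $n$ state-action pairs and discount factor $\chi\in[0,1)$ can be solved exactly in expected time $O(n^{1+\kappa+\zeta}\log\frac2{1-\chi})$. It can be solved deterministically in time $O(n^{1+\kappa_0+\zeta}\log\frac2{1-\chi})$.*

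**Proof.** In the formulation of Ye [23], there is an optimal solution whose nonzero components lie in $[1,n/(1-\chi)]$; see [23, Lemma 3.2]. Scaling gives (II) with $\beta_j=(1-\chi)/n$. Apply Theorem 3.2 with $\zeta/2$ in place of $\zeta$ to absorb the factor $\log n$. ∎

## 4 Conclusions

Under Chubanov's conditions on optimal solutions, exact linear optimization reduces to $\tilde O(L)$ updates and queries of one matrix inverse. With the current matrix multiplication bounds, the factor $n^4$ in his running time becomes $n^{1.31}$ with randomization and $n^{1.5+\zeta}$ without it. As in [8], the bounds on the nonzero components are part of the input, and the algorithm does not verify that an optimal solution satisfies them. We have not reached matrix multiplication time: for problems with 0-1 optimal solutions, the gap between the exponent $2.31$ and the bound $\omega\le2.25$ remains open.
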